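# RANDOM AND SELF-ADAPTIVE STEPSIZES BEAT THE SILVER EXPONENT, WITH APPLICATIONS TO ALTERNATED INERTIA AND THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the proximal gradient method for the sum of a convex function with Lipschitz gradient and a closed convex function. Special cases include the CQ algorithm and the gradient method with alternated inertia. For predetermined stepsizes, the best possible exponent of the worst-case error after $K$ steps is known to be $\nu_0=\log_2(1+\sqrt2)$. We construct stepsizes with error $O(K^{-\nu})$ in every dimension, where $\nu>\nu_0$ is an absolute constant. The bound holds in expectation for random stepsizes drawn independently of the problem. It holds deterministically for a self-adaptive rule that is given a bound on the initial distance to a solution. Both rules use $K$ and the Lipschitz constant. The gain $\nu-\nu_0$ is very small, and we do not compute it.

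**Keywords.** Alternated inertia; Split feasibility problem; Self-adaptive stepsize; Random stepsize; Silver stepsize.

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find}\quad x^*\in C\quad\text{such that}\quad Ax^*\in Q, \tag{1.1}$$

where $C\subseteq\mathbb R^N$ and $Q\subseteq\mathbb R^M$ are nonempty closed convex sets and $A$ is an $M\times N$ matrix. The basic method for (1.1) is Byrne's CQ algorithm [2],

$$x^{k+1}=P_C\big(x^k-h_kA^T(I-P_Q)Ax^k\big). \tag{1.2}$$

Two devices are widely used to improve it: self-adaptive stepsizes [3] and alternated inertia [4, 5]. Dong, Liu, Zhong and Zhang [6] combined them in a projection and contraction method, built on a half-space version of the operator $F=I-P_C+A^T(I-P_Q)A$. They proved convergence and observed a smaller number of iterations in experiments. The simplest alternated inertial scheme for $F$ reads as follows.

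**Algorithm 1.1.** Take $h>0$ and $z^0=z^1\in\mathbb R^N$. For $k\ge1$, compute

$$w^k=\begin{cases}z^k,&k\text{ even},\\ z^k+\alpha_k(z^k-z^{k-1}),&k\text{ odd},\end{cases}\qquad z^{k+1}=w^k-hF(w^k).$$

Iutzeler and Hendrickx [7] noted that alternated inertia is the same as alternated relaxation. Here $\{w^k\}$ is a gradient sequence with stepsizes $h,(1+\alpha_3)h,h,(1+\alpha_5)h,\dots$. Both devices therefore choose the stepsizes of a gradient method. This raises a natural question: *can stepsizes chosen during the run have a better worst-case order than all stepsizes fixed in advance?*

The rate for stepsizes fixed in advance is now understood. On smooth convex functions, the silver stepsizes of Altschuler and Parrilo [8] give the error $O(K^{-\nu_0})$ after $K$ steps, where

$$\nu_0=\log_2(1+\sqrt2)=1.2715\ldots.$$

Zhang and Jiang [9] and Grimmer, Shu and Wang [10] obtained this exponent by joining shorter schedules. Bok and Altschuler [11] extended it to projected and proximal steps. Following a series of lower bounds that includes [12, 13, 14], Jeong and Hong [15] showed that this rate is sharp. In particular, no predetermined stepsizes, even depending on $K$, guarantee a dimension-independent error $O(K^{-s})$ with $s>\nu_0$.

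Faster rates are known under extra structure. Chebyshev stepsizes give them for quadratics [16], and random stepsizes for separable strongly convex functions [17]. The recent preprint [18] treats unknown smoothness constants and contains lower bounds for adaptive rules whose error is controlled at every iterate. We are not aware of an earlier stepsize rule that exceeds $\nu_0$ under convexity and a Lipschitz gradient alone.

Motivated by these works, we answer the question affirmatively. We give a deterministic self-adaptive rule with an exponent $\nu>\nu_0$. We also show that random stepsizes, which never look at the problem, have the same exponent in expectation. The results hold for the general proximal gradient method. Every second stepsize is the classical one, so they also apply to Algorithm 1.1.

The result is a separation of exponents and does not give a practical speedup. The difference $\nu-\nu_0$ is very small, and methods with full momentum have exponent $2$ [19].

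The paper is arranged as follows. Section 2 collects inequalities that hold for arbitrary stepsizes. Section 3 presents the algorithm and proves the main theorems. Section 4 applies them to the SFP, and Section 5 concludes the paper.

## 2. Preliminaries

Let $\phi=f+g$, where $f:\mathbb R^N\to\mathbb R$ is convex with $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous and convex. Assume that $\phi$ has a minimizer $x^*$, and write $\phi^*=\phi(x^*)$. We consider

$$x^{k+1}=\operatorname{prox}_{h_kg}\big(x^k-h_k\nabla f(x^k)\big),\qquad h_k>0. \tag{2.1}$$

Replacing $\phi$ by $\phi/L$, we take $L=1$ in the algorithm and the lemmas. We use the standard inequality (see [20, Theorem 2.1.5])

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{2.2}$$

A step is *short* if $h_k\le1$ and *long* otherwise. The first step is always short. For $k\ge1$, put

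$$v^k=\nabla f(x^k)-\nabla f(x^{k-1})-\frac{x^k-x^{k-1}}{h_{k-1}},\qquad \gamma_k=\|v^k\|^2,\qquad \phi_k=\phi(x^k).$$

By (2.1), $v^k\in\nabla f(x^k)+\partial g(x^k)=\partial\phi(x^k)$. Define

$$q_k=\begin{cases}\phi_{k+1}+\frac12h_k\gamma_{k+1},&h_k\le1,\\ \phi_k-\frac12h_k\gamma_k,&h_k>1.\end{cases}$$

**Lemma 2.1.** *For all $k\ge0$ and $z\in\mathbb R^N$,*

$$2h_k\big(q_k-\phi(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2. \tag{2.3}$$

*Moreover, $\phi_k-\phi_{k+1}\le h_k\gamma_k$ for $k\ge1$.*

*Proof.* Write $h=h_k$, $d=x^{k+1}-x^k$ and

$$\psi(z)=f(x^k)+\langle\nabla f(x^k),z-x^k\rangle+g(z).$$

The function $\psi+\|\cdot-x^k\|^2/(2h)$ is $(1/h)$-strongly convex and attains its minimum $\bar q$ at $x^{k+1}$. Since $\psi\le\phi$, inequality (2.3) holds with $\bar q$ in place of $q_k$. It remains to check that $\bar q\ge q_k$.

For $k\ge1$, we have $\psi(x^k)=\phi_k$ and $v^k\in\partial\psi(x^k)$. Hence $\bar q\ge\phi_k-h\gamma_k/2$, which covers long steps. For $h\le1$, put $u=\nabla f(x^{k+1})-\nabla f(x^k)$. By (2.2),

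$$\bar q-\phi_{k+1}\ge\frac{\|d\|^2}{2h}-\langle u,d\rangle+\frac12\|u\|^2\ge\frac h2\Big\|u-\frac dh\Big\|^2=\frac h2\gamma_{k+1}.$$

This proves (2.3).

Finally, for $k\ge1$, the inequality for $\bar q$ at $z=x^k$ gives $\|d\|^2\le2h(\phi_k-\bar q)\le h^2\gamma_k$. Thus $\phi_k-\phi_{k+1}\le\|v^k\|\|d\|\le h\gamma_k$. □

A *segment* consists of the steps from $x^k$ to $x^l$, where $k<l$. Its *length* is $T=\sum_{i=k}^{l-1}h_i$. We associate with it the numbers

$$W=2\sum_{i=k}^{l-1}h_i(q_i-\phi_l),\qquad \pi=W-T^2\gamma_l,\qquad \sigma=T(\phi_k-\phi_l)-W.$$

We call $\pi$ the *excess* and $\sigma$ the *slack*. The slack is used only when $k\ge1$.

**Lemma 2.2.** *The following assertions hold for every segment.*

(i) $2T(\phi_l-\phi^*)+T^2\gamma_l\le\|x^k-x^*\|^2-\pi$.

(ii) *If $k\ge1$, then $\sigma\ge0$ and $(\phi_k-\phi_l)/T\le\gamma_k+\sigma/T^2$.*

(iii) *If all its steps are short, then $\pi\ge0$. If also $k\ge1$, then $\gamma_l\le(\phi_k-\phi_l)/T\le\gamma_k$.*

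*Proof.* Summing (2.3), we obtain

$$W+2T(\phi_l-\phi(z))\le\|x^k-z\|^2-\|x^l-z\|^2.$$

The choice $z=x^*$ gives (i).

Put $\Delta=\phi_k-\phi_l$ and $d=x^k-x^l$. The choices $z=x^l$ and $z=x^k$ give

$$W\le\|d\|^2\le2T\Delta-W=T\Delta+\sigma.$$

Hence $\sigma\ge0$, and

$$2\Delta\le2\|v^k\|\|d\|\le T\gamma_k+\|d\|^2/T\le T\gamma_k+\Delta+\sigma/T.$$

This is (ii).

For one short step with $i\ge1$, the inequality $\sigma\ge0$ and Lemma 2.1 give

$$h_i\gamma_{i+1}\le\phi_i-\phi_{i+1}\le h_i\gamma_i.$$

So $\gamma_i$ does not increase along short steps, and the second part of (iii) follows. Also $q_i-\phi_l\ge(\frac12h_i+h_{i+1}+\dots+h_{l-1})\gamma_l$. Multiplying by $2h_i$ and summing gives $W\ge T^2\gamma_l$. □

## 3. Main Results

By Lemma 2.2 (i), we need a segment with large length, few steps and nonnegative excess. We build it recursively. Set

$$\theta=\sqrt2-1,\qquad\text{so that}\qquad 2\theta+\theta^2=1,\qquad \theta^{1/\nu_0}=\tfrac12 .$$

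**Assumption 3.1.** The number $\beta>0$ is a sufficiently small absolute constant, and

$$\eta=\beta^3,\qquad \lambda_0=1+\beta^4,\qquad \lambda_j=1-\beta^5\ \ (j\ge1),\qquad p=\frac1{\nu_0}-\beta^5,\qquad \nu=\frac1p>\nu_0.$$

Below, $c$ and $\kappa$ denote positive absolute constants that may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on $\beta$.

For $t>1$, let $\mathrm{Fill}(t)$ consist of $m=\lceil t\rceil-1$ repetitions of the two stepsizes $t/m-1,\ 1$. These steps are short, their total length is $t$, and there are at most $2t$ of them.

**Algorithm 1** (The procedure $\mathrm{Block}(S)$, $S\ge3$)

**Step 0.** If $S<100$, take one step of size $1$, run $\mathrm{Fill}(S-1)$ and stop. Otherwise put $\ell_j=\theta^jS$ and let $n\ge1$ be the first index with $\ell_n<100$. Set $r_0=S$ and $j=0$.

**Step 1.** Run $\mathrm{Block}(s_j)$ with $s_j=r_j-(1-\theta)\ell_j$. Let $a_j$ be the sum of the stepsizes that it used.

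**Step 2.** Choose a sign $\xi_j\in\{-1,1\}$ and put $t_j=r_j-a_j+\eta\xi_j\ell_j$. If $j=n$, run $\mathrm{Fill}(t_n)$ and stop.

**Step 3.** Take one step of size

$$H_j=\lambda_j\frac{a_jt_j}{2a_j+t_j}.$$

Set $r_{j+1}=t_j-H_j$ and $j:=j+1$, and return to Step 1.

**Remark 3.1.** We comment on the construction.

(i) Every call has its own signs, and the stepsizes depend only on $S$ and on the signs. A call takes an odd number of steps, of which the first, third, fifth, and so on have size $1$.

(ii) For $\beta=0$, Step 3 is the large-length form of the joining rule in [9, 10], and $\pi\ge0$ is a form of the invariant used there. What is new is that the signs keep moving the end of the block.

(iii) After a long step, the worst functions for the silver schedule recover exactly at the end of the block. An uncertainty of relative size $\eta$ in that end costs $O(\eta^2)$, but it forces a slack of order $\eta$. We spend part of this slack on the factor $\lambda_0>1$.

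We treat random and self-adaptive signs together. A quantity is *known* at a given moment if it is a function of the initial argument, the earlier signs and the numbers $\phi_k,\gamma_k$ observed so far. This function must not depend on the problem.

A *fair sum* is a sum $\sum_\xi\xi Z_\xi$ over the signs of the run, in which each $Z_\xi$ is known before $\xi$ is chosen. We write $X\succeq Y$, or $Y\preceq X$, if there is a fair sum such that

$$X-Y\ge\sum_\xi\xi Z_\xi\quad\text{for every problem and every choice of signs}.$$

Such relations can be added. They can also be multiplied by a nonnegative quantity that is known before the first sign involved.

We shall use the following *averaging rule*. Let $\xi_i,\dots,\xi_n$ be signs of one call, and let the function $\Psi$ be known before $\xi_i$ is chosen. Then $\Psi(\xi_i,\dots,\xi_n)$ differs from its average over all these signs by a fair sum. To see this, reveal the signs one at a time. Revealing $\xi_j$ changes the average over the remaining signs by $\xi_j$ times a known quantity.

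Put $\zeta_j=\eta\sum_{i=j}^n\xi_i\ell_i$ and $\zeta_{n+1}=0$. Then $|\zeta_j|\le2\eta\ell_j$.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds. Then $\mathrm{Block}(S)$ is well defined and terminates. Its length is $S$ if $S<100$, and $S+\zeta_0$ otherwise. In the latter case,*

$$\frac{r_j}{\ell_j}=1+O(\eta),\quad \frac{a_j}{\ell_j}=\theta+O(\eta),\quad \frac{t_j}{\ell_j}=1-\theta+O(\eta),\quad \frac{H_j}{\ell_j}=\theta^2+O(\eta), \tag{3.1}$$

*and the steps $H_j$, $j<n$, are long.*

*Proof.* We use induction on $\lfloor S\rfloor$, and may assume $S\ge100$. Put $\rho_j=r_j/\ell_j-1$. We show that $|\rho_j|\le10\eta$, which is true for $\rho_0=0$.

Suppose that it holds for $j$. Since $\ell_j>41$, the number $s_j=(\theta+\rho_j)\ell_j$ lies in $[3,S/2]$. By the induction hypothesis, $\delta_j=(a_j-s_j)/\ell_j$ is a fair sum with $|\delta_j|\le\eta$. We have

$$a_j=(\theta+\rho_j+\delta_j)\ell_j,\qquad t_j=(1-\theta-\delta_j+\eta\xi_j)\ell_j.$$

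At $(a,t)=(\theta,1-\theta)$, the function $at/(2a+t)$ and both its partial derivatives equal $\theta^2$. Hence, for $j<n$,

$$H_j/\ell_j=\theta^2(\lambda_j+\rho_j+\eta\xi_j)+O(\eta^2),$$

and therefore

$$\rho_{j+1}=-\theta\rho_j-\theta(\lambda_j-1)+2\eta\xi_j-\delta_j/\theta+O(\eta^2). \tag{3.2}$$

Since $11\theta+2+1/\theta<9$, we obtain $|\rho_{j+1}|\le10\eta$. This proves (3.1), and in particular $H_j>1$ and $t_n>1$.

The counter $r_0,t_0,r_1,t_1,\dots$ starts at $S$. It decreases by each length spent and changes by $\eta\xi_j\ell_j$ at each sign. The final Fill exhausts it. Thus the total length is $S+\zeta_0$. □

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Then the number $\mathcal N$ of steps of $\mathrm{Block}(S)$ satisfies $\mathcal N+1\preceq200S^p$.*

*Proof.* For $S<100$, we have $\mathcal N+1\le2S\le200$. Let $S\ge100$, and let $\mathcal N_j$ be the number of steps of the $j$th inner call. The final Fill has at most $200$ steps. By induction,

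$$\mathcal N+1\le\sum_{j=0}^n(\mathcal N_j+1)+200\preceq200\Big(1+\sum_{j=0}^ns_j^p\Big). \tag{3.3}$$

Iterating (3.2), we see that, for $1\le j\le n$, the number $\rho_j$ equals $(-\theta)^j\beta^4+O(\beta^5)$ plus a fair sum. Put $\vartheta=\theta^p$, so that $\frac12\le\vartheta\le\frac12+O(\beta^5)$. By concavity,

$$s_j^p\le S^p\vartheta^{j+1}(1+p\rho_j/\theta).$$

Furthermore,

$$\sum_{j=0}^n\vartheta^{j+1}\le1+O(\beta^5)-\vartheta^{n+2},\qquad \sum_{j=1}^n\vartheta^{j+1}(-\theta)^j\le-\vartheta^2\theta(1-\vartheta\theta)\le-c.$$

Consequently,

$$\sum_{j=0}^ns_j^p\preceq S^p\big(1-c\beta^4+\kappa\beta^5-\vartheta^{n+2}\big)\le S^p-\vartheta^2\ell_n^p\le S^p-1.$$

The last inequality uses $\ell_n>41$ and $p>1/2$. Substitution into (3.3) completes the proof. □

**Lemma 3.3.** *Suppose that Assumption 3.1 holds. Then the excess of $\mathrm{Block}(S)$ satisfies $\pi\succeq0$.*

*Proof.* For $S<100$, this is Lemma 2.2 (iii). Let $S\ge100$, and assume by induction that the excess $\pi_j$ of each inner call satisfies $\pi_j\succeq0$.

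Let $y^j$ be the last iterate of the $j$th inner call, and let $y$ be the last iterate of the whole block. Denote the values of $(\phi_k,\gamma_k)$ at these iterates by $(\varphi_j,G_j)$ and $(\varphi,G)$. Let $T_j$ and $\sigma_j$ be the length and slack of the segment from $y^j$ to $y$. Put

$$\omega_j=\frac{\varphi_j-\varphi}{T_j},\qquad E_j=G_j-\omega_j,\qquad S_j=a_j+T_j.$$

Set also $H_n=0$ and $S_{n+1}=T_n$. The counter in Lemma 3.1 shows that, for $0\le j\le n$,

$$S_j=r_j+\zeta_j,\qquad T_j=t_j+\zeta_{j+1},\qquad S_{j+1}=T_j-H_j. \tag{3.4}$$

By Lemma 2.2 (ii) and (iii),

$$E_j^+:=E_j+\sigma_j/T_j^2\ge0,\qquad E_n\ge0,\qquad G\le\omega_n. \tag{3.5}$$

We measure the available slack by

$$D=E_n+\sum_{j=0}^n\frac{\sigma_j}{\ell_j^2}\ge0.$$

*Step 1. A telescoping inequality.* Let $W_j$ be the number $W$ of the segment from the start of the $j$th inner call to $y$. Let $W_{n+1}$ be that of the final Fill. Splitting the segment at $y^j$, we obtain

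$$\begin{aligned}W_j&=(\pi_j+a_j^2G_j)+2a_jT_j\omega_j+(T_j^2\omega_j-\sigma_j)\\&=\pi_j+a_j^2E_j+S_j^2\omega_j-\sigma_j.\end{aligned} \tag{3.6}$$

Separating the step $H_j$ gives $T_j^2\omega_j-\sigma_j=2H_jT_j\omega_j-H_j^2G_j+W_{j+1}$, that is,

$$W_{j+1}=H_j^2E_j+S_{j+1}^2\omega_j-\sigma_j. \tag{3.7}$$

This also holds for $j=n$. Divide (3.6) by $S_j^2$ and (3.7) by $S_{j+1}^2$, subtract, and sum over $j$. Since $W_{n+1}\ge S_{n+1}^2G$ by Lemma 2.2 (iii), we arrive at

$$\frac{\pi}{S_0^2}\ge\sum_{j=0}^n\left[\frac{\pi_j}{S_j^2}+\Big(\frac{a_j^2}{S_j^2}-\frac{H_j^2}{S_{j+1}^2}\Big)E_j+\Big(\frac1{S_{j+1}^2}-\frac1{S_j^2}\Big)\sigma_j\right].$$

By (3.4), $(S_0/S_j)^2$ is a function of $\xi_j,\dots,\xi_n$, and this function is known before the $j$th inner call starts. Its average is therefore a nonnegative number known at that moment. The number $\pi_j$ is known before $\xi_j$ is chosen. So the averaging rule and the induction hypothesis give $(S_0/S_j)^2\pi_j\succeq0$.

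By (3.1), the coefficient of $E_n$ is at least $c$, and that of $\sigma_j$ is at least $c/\ell_j^2$. Hence

$$\frac{\pi}{S^2}\succeq cD+\sum_{j=0}^{n-1}\mu_jE_j,\qquad\text{where}\quad \mu_j=\frac{S_0^2}{S^2}\Big(\frac{a_j^2}{S_j^2}-\frac{H_j^2}{S_{j+1}^2}\Big). \tag{3.8}$$

*Step 2. The signs force slack.* For $j<n$, the segment from $y^j$ to $y^{j+1}$ has length $\tau_j=H_j+a_{j+1}\ge c\ell_j$. Denote its slack by $\tau_jb_j$, so that $b_j\ge0$, and put

$$u_j=\frac{\varphi_j-\varphi_{j+1}}{\tau_j},\qquad e_j=\frac{\sigma_j-\sigma_{j+1}}{\tau_j}.$$

Put also $u_n=G_n$, $b_n=0$ and $e_n=T_nE_n$. Then

$$\sum_{j=0}^n|e_j|/\ell_j\le\kappa D. \tag{3.9}$$

For $j<n$, splitting the segment from $y^j$ to $y$ at $y^{j+1}$ gives

$$\sigma_j=\tau_jb_j+\sigma_{j+1}+T_{j+1}(\varphi_j-\varphi_{j+1})-\tau_j(\varphi_{j+1}-\varphi).$$

It follows that

$$\omega_{j+1}=u_j+\frac{b_j-e_j}{T_{j+1}},\qquad \omega_j=u_j+\frac{b_j-e_j}{T_j}. \tag{3.10}$$

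The second formula holds for $j=n$ as well. Comparing the two resulting expressions for $\omega_{j+1}$, we obtain

$$T_{j+1}(u_{j+1}-u_j)-(b_j-b_{j+1})=e_{j+1}-e_j,\qquad j<n. \tag{3.11}$$

Let $i=\min\{j+2,n\}$. The numbers $u=u_{j+1}-u_j$ and $b=b_j-b_{j+1}$ are known before $\xi_i$ is chosen, and so is $T_{j+1}-\zeta_i$. Reversing $\xi_i$, with the later signs fixed, gives two values $T_\pm\in(0,\ell_j]$ of $T_{j+1}$ that differ by $2\eta\ell_i$. We have

$$2\eta\ell_i|b|\le T_+|T_-u-b|+T_-|T_+u-b|.$$

Thus the average of $|T_{j+1}u-b|$ over $\xi_i,\dots,\xi_n$ is at least $\theta^2\eta|b|$. By (3.11) and the averaging rule,

$$\theta^2\eta\,|b_j-b_{j+1}|\preceq|e_j|+|e_{j+1}|.$$

Put $B=\sum_{j<n}b_j/\ell_j$. Since $b_n=0$ and $\sum_{i\le j}1/\ell_i\le2/\ell_j$, we have $B\le2\sum_{j<n}|b_j-b_{j+1}|/\ell_j$. Together with (3.9), this yields

$$\eta B\preceq\kappa D. \tag{3.12}$$

*Step 3. The fluctuation of $\mu_j$.* Let $j<n$, and fix everything known just after the choice of $\xi_j$. By (3.4),

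$$S_j=a_j+t_j+\zeta_{j+1},\qquad S_{j+1}=t_j-H_j+\zeta_{j+1},$$

and $S_0-\zeta_{j+1}$ is known. Regard $\mu_j$ as a function of $\lambda_j$ and $\zeta_{j+1}/\ell_j$. It vanishes at $(1,0)$, because $H=at/(2a+t)$ satisfies $H/(t-H)=a/(a+t)$.

By (3.1), its first and second derivatives are bounded by an absolute constant near $(1,0)$. Its derivative in $\lambda_j$ at that point is at most $-c$, because $H/(t-H)$ increases with $H$. Taylor's formula gives

$$\mu_j=-d_j(\lambda_j-1)+d_j'\,\zeta_{j+1}/\ell_j+O(\eta^2),$$

with known coefficients $c\le d_j\le\kappa$ and $|d_j'|\le\kappa$. Let $\bar\mu_j$ be the average of $\mu_j$ over $\xi_{j+1},\dots,\xi_n$. Since $\eta^2=\beta^6$,

$$|\mu_j|+|\bar\mu_j|\le\kappa\eta,\qquad \bar\mu_0\ge-\kappa\beta^4,\qquad \bar\mu_j\ge0\quad(j\ge1). \tag{3.13}$$

The number $\hat E_j=G_j-u_j-b_j/t_j$ is known before $\xi_{j+1}$ is chosen. Hence $(\mu_j-\bar\mu_j)\hat E_j$ is a fair sum. By (3.10),

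$$|E_j-\hat E_j|\le\kappa(\eta b_j+|e_j|)/\ell_j.$$

Using (3.9), and then (3.5) and (3.13), we obtain

$$\begin{aligned}\sum_{j<n}\mu_jE_j&\succeq\sum_{j<n}\bar\mu_jE_j-\kappa\eta^2B-\kappa\eta D\\&\ge-\kappa\beta^4E_0^+-\kappa\eta^2B-\kappa\eta D.\end{aligned}$$

Substitute this into (3.8), and note that $a_0\ge cS$ and $E_0^+\ge0$. For an absolute constant $\kappa_1>0$, we arrive at

$$\pi\succeq S^2\big[(c-\kappa\eta)D-\kappa\eta^2B\big]-\kappa_1\beta^4a_0^2E_0^+. \tag{3.14}$$

*Step 4. Paying for the first long step.* By (3.5), (3.9) and (3.10),

$$G-\omega_0\le\omega_n-\omega_0=\sum_{j<n}(b_j-e_j)\Big(\frac1{T_{j+1}}-\frac1{T_j}\Big)\le\kappa(B+D).$$

Since $W_0=\pi+S_0^2G$, identity (3.6) with $j=0$ and the relation $\pi_0\succeq0$ give

$$a_0^2E_0^+=\pi-\pi_0+S_0^2(G-\omega_0)+\Big(1+\frac{a_0^2}{T_0^2}\Big)\sigma_0\preceq\pi+\kappa S^2(B+D).$$

Combine this with (3.14), and then apply (3.12) with $\beta^4=\beta\eta$. We conclude that

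$$(1+\kappa_1\beta^4)\,\pi\succeq S^2\big[(c-\kappa\eta)D-\kappa\beta^4B\big]\succeq(c-\kappa\beta)S^2D.$$

The constants do not depend on $S$ or $n$. So the right-hand side is nonnegative once $\beta$ is below an absolute threshold. This completes the proof. □

We now return to a general Lipschitz constant $L$.

**Theorem 3.1.** *There are absolute constants $\nu>\log_2(1+\sqrt2)$ and $c_0$ with the following property. For every $K\ge1$ and $L>0$, there is a probability distribution on positive stepsizes $(h_0,\dots,h_{K-1})$, with $h_k=1/L$ for even $k$, such that (2.1) satisfies*

$$\mathbb E\big[\phi(x^K)-\phi^*\big]\le\frac{c_0L\|x^0-x^*\|^2}{K^{\nu}},\qquad \mathbb E\operatorname{dist}^2\big(0,\partial\phi(x^K)\big)\le\frac{c_0L^2\|x^0-x^*\|^2}{K^{2\nu}}$$

*for every dimension $N$, all $f,g,x^*$ as in Section 2, and every $x^0$. The distribution depends only on $K$ and $L$.*

*Proof.* Let $L=1$ and $S=(K/400)^\nu$, so that $200S^p=K/2$. If $S<3$, then $K<1200$. In that case unit stepsizes suffice, by Lemma 2.2 (i) and (iii).

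Otherwise, run $\mathrm{Block}(S)$ with independent uniform signs. There are finitely many outcomes, and every fair sum has expectation zero. Lemmas 3.2 and 3.3 give $\mathbb E\mathcal N\le K/2$ and $\mathbb E\pi\ge0$. The length of the block is at least $S/2$, so Lemma 2.2 (i) gives

$$S(\phi_{\mathcal N}-\phi^*)+\tfrac14S^2\gamma_{\mathcal N}\le\|x^0-x^*\|^2-\pi. \tag{3.15}$$

The event $\{\mathcal N\le K\}$ depends only on the signs and has probability at least $1/2$. The left-hand side of (3.15) is nonnegative. Its expectation conditional on this event is therefore at most $2\|x^0-x^*\|^2$.

Draw the signs from this conditional distribution, and append $K-\mathcal N$ unit steps. By Lemma 2.2 (iii), these steps increase neither $\phi_k$ nor $\gamma_k$. Both bounds follow, and Remark 3.1 (i) gives $h_k=1$ for even $k$. □

The signs can also be chosen from the observed values. The idea is the method of conditional expectations, which goes back to Erdős and Selfridge [21].

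**Theorem 3.2.** *Let $\nu$ and $c_0$ be as in Theorem 3.1. For all $K\ge1$ and $L,R>0$, there is a deterministic rule that chooses $h_k>0$ from $\phi_1,\gamma_1,\dots,\phi_k,\gamma_k$, with $h_k=1/L$ for even $k$, such that*

$$\phi(x^K)-\phi^*\le\frac{c_0LR^2}{K^\nu},\qquad \operatorname{dist}^2\big(0,\partial\phi(x^K)\big)\le\frac{c_0L^2R^2}{K^{2\nu}}$$

*for every problem as in Section 2 with $\|x^0-x^*\|\le R$. The rule uses no trial points and no line search.*

*Proof.* Take $L=1$ and $S$ as above. We may again assume $S\ge3$. The proofs of Lemmas 3.2 and 3.3 construct fair sums with

$$\frac K2-\mathcal N\ge\sum_\xi\xi Y_\xi,\qquad \pi\ge\sum_\xi\xi Z_\xi.$$

When a sign $\xi$ is to be chosen, $Y_\xi$ and $Z_\xi$ are known. Choose $\xi=1$ if $2Y_\xi/K+Z_\xi/R^2\ge0$, and $\xi=-1$ otherwise. Then

$$1-\frac{2\mathcal N}K+\frac\pi{R^2}\ge0. \tag{3.16}$$

By (3.15), $\pi\le R^2$, so (3.16) gives $\mathcal N\le K$. It also gives $\pi\ge-R^2$, so the left-hand side of (3.15) is at most $2R^2$. Appending unit steps finishes the proof as before. □

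**Remark 3.3.** Suppose that $\phi-\phi^*\ge\frac\mu2\operatorname{dist}^2(\cdot,\operatorname{argmin}\phi)$ for some $\mu>0$. By Theorem 3.1, $O((1+L/\mu)^{1/\nu})$ steps halve the expected error. Independent repetitions then give linear convergence.

## 4. Applications to the Split Feasibility Problem

In this section, the projections onto $C$ and $Q$ are exact. We report no numerical experiments, since the gain proved here is too small to be visible in them.

**Corollary 4.1.** *Suppose that (1.1) has a solution within a known distance $R>0$ of the starting point.*

(i) *Let $L\ge\|A\|^2$ be positive. With the stepsizes of Theorem 3.2, the CQ algorithm (1.2) gives $x^K\in C$ and*
$$\operatorname{dist}^2(Ax^K,Q)\le2c_0LR^2K^{-\nu}.$$

(ii) *Let $L\ge1+\|A\|^2$ and $h=1/L$. For each $K$, there is a self-adaptive choice of $\alpha_k>-1$ in Algorithm 1.1 such that*
$$\operatorname{dist}^2(w^{K+1},C)+\operatorname{dist}^2(Aw^{K+1},Q)\le2c_0LR^2K^{-\nu}.$$

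(iii) *Without knowledge of $\|A\|$, runs of (1.2) restarted from $x^0$ find $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ in $O\big(1+(\|A\|R/\varepsilon)^{2/\nu}\big)$ steps in total.*

*With the random stepsizes of Theorem 3.1, the bounds in* (i)*, and in* (ii) *for the corresponding random $\alpha_k$, hold in expectation, and $R$ need not be known.*

*Proof.* For (i), take $f(x)=\frac12\operatorname{dist}^2(Ax,Q)$ and let $g$ be the indicator function of $C$.

For (ii), take $g=0$ and $f(x)=\frac12\operatorname{dist}^2(x,C)+\frac12\operatorname{dist}^2(Ax,Q)$, so that $\nabla f=F$. Put $z^0=z^1=x^0$ and $\alpha_1=0$, and set $\alpha_{k+2}=Lh_k-1$ for odd $k$. Since $h_k=h$ for even $k$, induction gives $w^{k+1}=x^k$.

For (iii), run the rule of Theorem 3.2 for $K=1,2,4,\dots$ with the guess $L=\varepsilon^2K^\nu/(2c_0R^2)$. Stop each run after $K$ steps and test the residual. The formulas defining the rule make sense for every positive guess. By (i), the test succeeds once $L\ge\|A\|^2$. The total number of steps is less than twice the last $K$. □

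The next observation shows that the lower bound of [15] also applies to the CQ algorithm when inconsistent problems are admitted.

**Proposition 4.1.** *Let $f$ be convex with $1$-Lipschitz gradient and minimizer $x^*$. Fix $x^0$ and stepsizes $h_0,\dots,h_{K-1}$, and let $x^K$ be the resulting gradient iterate. Then $f(x^K)-f(x^*)$ is a limit of errors*

$$\tfrac12\operatorname{dist}^2(Ax_r^K,Q_r)-\min_{x\in C}\tfrac12\operatorname{dist}^2(Ax,Q_r)$$

*of the CQ algorithm, run from $x^0$ with the same stepsizes. These problems are inconsistent, have $\|A\|=1$, and attain their minimum at $x^*$.*

*Proof.* Assume $f(x^*)=0$. By [22, Theorem 18.15], $f(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$ for a proper, lower semicontinuous and convex $\psi$. Necessarily $\psi\ge f\ge0$. Take

$$C=\mathbb R^N,\qquad Ax=(x,0),\qquad Q_r=\{(y,t):t\ge r+\psi(y)/r\},\quad r>0.$$

Then

$$f_r(x):=\tfrac12\operatorname{dist}^2(Ax,Q_r)-\tfrac12r^2=\min_y\Big\{\psi(y)+\frac{\psi(y)^2}{2r^2}+\frac12\|x-y\|^2\Big\}.$$

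Thus $f\le f_r\le f+f^2/(2r^2)$. So $x^*$ minimizes $f_r$, and $f_r\to f$ locally uniformly as $r\to\infty$. The gradients also converge locally uniformly [23, Theorem 25.7]. Hence $x_r^K\to x^K$. □

On this class of least-squares split feasibility problems, predetermined stepsizes therefore have exponent at most $\nu_0$. Theorems 3.1 and 3.2 apply to the same class and give the exponent $\nu>\nu_0$.

**Remark 4.1.** The inertial parameters in Corollary 4.1 (ii) are unbounded as $K$ grows, so they lie outside the range considered in [6]. We do not claim Fejér monotonicity of the even iterates. Our analysis also does not cover the half-space relaxations of [6], for which the objective changes from step to step.

## 5. Conclusion

We proved that the silver exponent limits only stepsizes that are both deterministic and fixed in advance. For a given number of steps and a known Lipschitz constant, random stepsizes exceed it in expectation. A deterministic self-adaptive rule exceeds it when a bound on the initial distance is available. Both results cover the proximal gradient method, the CQ algorithm and alternated inertia with exact projections. The optimal exponents for random and for self-adaptive stepsizes are not determined here.
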